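# The Sample Complexity of Strongly Convex Optimization with Smooth Nonconvex Components, up to a Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen et al. (2018) analyzed SGD for a $\mu$-strongly convex expectation of $L$-smooth random functions, with a noise bound $N$ imposed only at the minimizer. If the random functions may be nonconvex, their largest step size shrinks by the factor $\kappa=L/\mu$. We ask how much of this loss is forced on every estimator, even one that sees the sampled functions in full and has unlimited computing power. Let $\kappa\ge2$, and let the minimizer lie in a known ball of radius $R$ in $\mathbb R^d$. We prove that mean squared error $\epsilon\le R^2/9$ requires a number of samples of order at least
$$\min\Big\{\kappa^2,\ d\Big(\kappa+\frac{N}{\mu^2\epsilon}\Big)\Big\}+\kappa\ln\frac{R^2}{\epsilon}+\frac{N}{\mu^2\epsilon}.$$
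An exponential-time estimator that knows the parameters attains this bound with the first term multiplied by $\ln(\kappa d)$. The last two terms are the complexity for convex components, so the first is the cost of nonconvexity. For $N=0$ and $\epsilon=R^2/9$ the complexity is $\Theta(\kappa\min\{d,\kappa\})$, and for $d\ge\kappa$ no estimator beats SGD at this task by more than a constant factor.

## 1. Introduction

This paper concerns the number of samples needed to solve
$$\min_{w\in\mathbb R^d}\big\{F(w)=\mathbb E[f(w;\xi)]\big\},\tag{1}$$
when the distribution of $\xi$ is unknown. We take $\nabla F(w)=\mathbb E[\nabla f(w;\xi)]$, write $w_*$ for the minimizer, and make two structural assumptions.

**Assumption 1 ($\mu$-strongly convex).** The function $F(w)-\frac\mu2\|w\|^2$ is convex, where $\mu>0$.

**Assumption 2 ($L$-smooth).** For every $\xi$, the gradient $\nabla f(\cdot;\xi)$ is $L$-Lipschitz.

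Nguyen et al. (2018) showed that these assumptions, together with a bound $2\mathbb E\|\nabla f(w_*;\xi)\|^2\le N$, suffice for the analysis of stochastic gradient descent (SGD). Their rates for SGD come from the recursion
$$\mathbb E\|w_{t+1}-w_*\|^2\le(1-\mu\eta_t)\,\mathbb E\|w_t-w_*\|^2+\eta_t^2N.\tag{2}$$
It holds for $\eta_t\le1/(2L)$ if every component $f(\cdot;\xi)$ is convex, and for $\eta_t\le1/(2L\kappa)$ in general, where $\kappa=L/\mu$. Dropping convexity of the components thus raises the cost of a constant-factor error reduction from order $\kappa$ to order $\kappa^2$ samples, even when $N=0$.

For SGD itself the loss is easy to confirm. Let $d=1$ and $f(w;\xi)=\pm\frac L2(w-w_*)^2$, where the plus sign has probability $(1+1/\kappa)/2$. A step of deterministic size $\eta$ multiplies the mean squared error by $1-2\eta\mu+\eta^2L^2\ge1-\kappa^{-2}$. Yet one sampled function reveals $w_*$ exactly, so the example says nothing about other methods. It also shows why a general lower bound is delicate. Hiding the minimizer takes large noise, but the noise has to be small at the minimizer, and an estimator can search for the points where it is small.

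Earlier lower bounds leave this question open. Nguyen, Nguyen and van Dijk (2019) proved that the term $N/(\mu^2t)$ is tight for SGD. Woodworth and Srebro (2021) treated arbitrary learning rules with convex components, where order $\kappa$ samples are needed before the error falls. Jiang and Pananjady (2026) proved local minimax bounds governed by the Hessian and the noise covariance at $w_*$. On the side of upper bounds, sample sizes of order $\kappa d$ (up to logarithms) and $\kappa^2$ appear as sufficient conditions for empirical risk minimization in Zhang, Yang and Jin (2017), for convex losses and for linear models respectively.

Nonconvex components have mostly been studied in finite sums (Shalev-Shwartz, 2016; Allen-Zhu, 2018). In that setting Zhou and Gu (2019) proved lower bounds for linear-span methods under average smoothness. Peng, Tang and Jia (2026) proved lower bounds for randomized methods under individual smoothness, which cover strongly convex averages in part of the parameter range. These results count gradient queries, so they do not limit an estimator that may inspect each sampled function everywhere. We allow such access, which Foster et al. (2019) call the global oracle model. To our knowledge, no lower bound above the convex one was known for the present class in this model.

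### 1.1 Contribution

Let $\kappa\ge2$ and $\|w_*\|\le R$, and let $0<\epsilon\le R^2/9$ be the target mean squared error. Put
$$\nu=\frac{N}{\mu^2\epsilon},\qquad \Lambda=\ln\frac{R^2}{\epsilon},\qquad \Gamma=\min\{\kappa^2,\ d(\kappa+\nu)\}.\tag{3}$$
With convex components the sample complexity is $\Theta(\kappa\Lambda+\nu)$ in every dimension. Without convexity, (2) gives $O(\kappa^2\Lambda+\nu)$. We prove the following.

- Every estimator needs $\Omega(\Gamma+\kappa\Lambda+\nu)$ samples. For $d\ge\kappa$, a cost of order $\kappa^2$ is therefore unavoidable, even with $N=0$.
- With fewer than a constant times $\kappa^2$ samples, the noise is amplified by the dimension. The worst-case error after $n$ samples is then at least of order $\min\{R^2,\ dN/(\mu^2n)\}$.
- An estimator that knows the parameters and may use exponential time needs only $O(\Gamma\ln(\kappa d)+\kappa\Lambda+\nu)$ samples. So the product $\kappa^2\Lambda$ can be replaced by $\kappa^2\ln(\kappa d)+\kappa\Lambda$.
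- For $N=0$ we remove the logarithmic gap in two cases. The complexity is $\Theta(\kappa d+\kappa\Lambda)$ if $d\le\kappa$, and $\Theta(\kappa\min\{d,\kappa\})$ in every dimension if $\epsilon=R^2/9$.

### 1.2 Organization

Section 2 defines the model and records what SGD achieves in it. Section 3 gives the lower bound and Section 4 the upper bounds. The proofs are in the appendices.

## 2. Framework for Sample Complexity Analysis

We place the initial point at the origin and complete the description of the problem class.

**Assumption 3 (radius and noise at the optimum).** $\|w_*\|\le R$ and $2\mathbb E\|\nabla f(w_*;\xi)\|^2\le N$.

An *instance* is a distribution of functions on $\mathbb R^d$ satisfying Assumptions 1–3. An *estimator with $n$ samples* knows $d,\mu,L,N,R$ and receives $n$ independent functions $f(\cdot;\xi_1),\dots,f(\cdot;\xi_n)$. It returns a point $\hat w$ by any measurable, possibly randomized, rule. This covers SGD, mini-batch and variance-reduced methods, any number of passes over the data, and exact empirical risk minimization.

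Let $n(\epsilon)$ be the least $n$ for which some estimator achieves $\mathbb E\|\hat w-w_*\|^2\le\epsilon$ on every instance. Throughout, $\kappa\ge2$ and $0<\epsilon\le R^2/9$. The constants $c$ and $C$, and those implied by $O$, $\Omega$ and $\Theta$, are universal.

Our baseline is a routine consequence of (2).

**Lemma 1.** *Let Assumptions 1–3 hold. Suppose $\mathbb E\|w_0-w_*\|^2\le\rho^2$, where $\rho^2\ge\epsilon$. Then SGD from $w_0$, with fresh samples and suitable step sizes, reaches mean squared error $\epsilon$ within $2\kappa^2\ln(2\rho^2/\epsilon)+8\nu+2$ steps.*

For convex components, the wider range of step sizes in (2) replaces $\kappa^2$ by $\kappa$ in the same proof. The two standard examples in Appendix C.2 match the resulting bound $O(\kappa\Lambda+\nu)$.

## 3. Lower Bound without Convexity

### 3.1 Construction

We hide the minimizer $v$ in an exponentially large set $V$ of nearly orthogonal unit vectors. The other points of $V$ are decoys. When $N=0$, each decoy should be stationary for all but an $O(1/\kappa)$ fraction of the samples, so that decoys are eliminated slowly.

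The remaining samples must then carry the whole mean gradient at the decoy, and their gradients there are of order $L$. For the objective $\frac12\|w-v\|^2$, these large gradients would give away the direction of $v$. We therefore build strongly convex objectives whose gradient at a decoy does not depend on which point is the minimizer.

**Lemma 2.** *There are universal constants $\gamma\in(0,\frac12]$ and $C_0\ge1$ with the following property. Let $V\subset\mathbb R^d$ be a finite set of unit vectors with $\langle u,v\rangle\le\gamma$ for distinct $u,v\in V$. Then there are differentiable functions $A$, $B_u$ $(u\in V)$ and $H_y$ $(y\in\mathbb R^d)$ on $\mathbb R^d$, with $H_y$ linear in $y$, such that:*

1. *$A$, $H_y$ and $\sum_us_uB_u$ are $C_0$-smooth whenever $\|y\|\le1$ and $\max_u|s_u|\le1$.*
2. *For $v\in V$, the function $F_v=A+H_v+B_v$ is $1$-strongly convex with minimizer $v$.*
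3. *For $v\in V$, we have $\|\nabla A(v)\|\le C_0$, $\nabla H_y(v)=0$ for all $y$, and $\nabla B_u(v)=0$ for all $u\ne v$.*

The sampled functions are
$$f=A+H_y+\sum_{u\in V}s_uB_u,\qquad \mathbb Ey=v,\quad \mathbb Es_v=1,\quad \mathbb Es_u=0\ \ (u\ne v).\tag{4}$$
Their mean is $F_v$. Parts 2 and 3 give $\nabla B_u(u)=-\nabla A(u)$, and hence
$$\nabla f(u)=(1-s_u)\nabla A(u)\qquad\text{for every }u\in V.\tag{5}$$
The vector $y$ can thus carry noise of order $\kappa$ without creating any noise at the minimizer.

Independent random switches on exponentially many nearly orthogonal directions were used by Feldman (2016) against empirical risk minimization. For $y$ we use slightly biased signs, a standard device (Agarwal et al., 2012; see also Peng, Tang and Jia, 2026). Lemma 2 is what lets the two work together under Assumptions 1–3.

### 3.2 Analysis

One sample reveals $O(d/\kappa^2)$ nats about $v$ through $y$. The switches can be chosen to reveal $O(1/\min\{\kappa^2,\kappa+\nu\})$ nats. Identifying $v$ takes order $d$ nats, and Appendix C turns this count into the following result.

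**Theorem 1 (Lower bound for all estimators).** *Let $d\ge1$, $\kappa\ge2$, $N\ge0$ and $0<\epsilon\le R^2/9$. For the class defined by Assumptions 1–3,*
$$n(\epsilon)\ge c\,(\Gamma+\kappa\Lambda+\nu).$$

**Corollary 1.** *Let $c$ be as in Theorem 1, and consider any estimator with $1\le n<c\kappa^2$ samples. On some instance,*
$$\mathbb E\|\hat w-w_*\|^2\ge\min\Big\{\frac{R^2}9,\ \frac{c\,dN}{2\mu^2n}\Big\}.$$
*If also $n<c\kappa d$, then the error exceeds $R^2/9$ on some instance with no noise at the optimum.*

For the first claim with $N>0$, take $\epsilon$ equal to the right-hand side, so that $c\Gamma>n$. For the second, take $\epsilon=R^2/9$ and $N=0$.

**Remark 1.** Theorem 4 of Nguyen et al. (2018) gives a dimension-free rate of order $N/(\mu^2n)$ after an initial phase. By Corollary 1, for large $R$ no estimator can guarantee such a rate before order $\kappa^2$ samples. This already applies when $d$ is a sufficiently large constant.

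**Remark 2.** For $N=0$, quadratic components cannot give the term $\Gamma$, even if they are nonconvex. Suppose $\nabla f(w;\xi)=Q_\xi(w-w_*)$, and let $\Pi_\xi$ be the orthogonal projector onto the range of $Q_\xi$. Since $Q_\xi\preceq L\Pi_\xi$, we have $\mathbb E\Pi_\xi\succeq I/\kappa$. Projecting the current point onto the stationary set of a fresh sample therefore multiplies the mean squared error by at most $1-1/\kappa$, in any dimension. This is the randomized Kaczmarz argument (Strohmer and Vershynin, 2009).

## 4. Upper Bounds without Convexity

### 4.1 Convergence without Noise at the Optimum

When $N=0$, the minimizer is almost surely stationary for every sampled function. In low dimension it is enough to return any point with this property.

**Theorem 2.** *Let Assumptions 1–3 hold with $N=0$. Let $\hat w$ be any measurably chosen point with $\|\hat w\|\le R$ at which all $n$ sampled gradients vanish. Then*
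$$\mathbb E\|\hat w-w_*\|^2\le11R^2\,5^d\exp\Big(-\frac n{4\kappa}\Big).$$

### 4.2 Convergence with Reused Batches

From here on we divide $f$ by $\mu$ and rescale $N$ accordingly. Thus $\mu=1$, $L=\kappa$ and $\nu=N/\epsilon$. For a batch of $b$ independent samples, let $\bar g(w)$ be the average of their gradients at $w$.

An accurate estimate of $\nabla F(w)$ may need a batch of size $\kappa^2$. A batch of size $O(\kappa)$ is nevertheless useful with constant probability, provided $w$ is not too close to $w_*$.

**Lemma 3.** *Fix $w\ne w_*$, and put $\delta=w-w_*$ and $\varphi=\langle\nabla F(w),\delta\rangle$. If $b\ge\max\{16\kappa,\ 800N/\|\delta\|^2\}$, then with probability at least $1/20$,*
$$\langle\bar g(w),\delta\rangle\ge\varphi/2\qquad\text{and}\qquad\|\bar g(w)\|^2\le16\kappa\varphi.\tag{6}$$
*On this event,*
$$\|\bar g(w)\|\ge\frac{\|\delta\|}2\qquad\text{and}\qquad\Big\|\delta-\frac{\bar g(w)}{32\kappa}\Big\|^2\le\Big(1-\frac1{64\kappa}\Big)\|\delta\|^2.\tag{7}$$

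The first inequality in (7) yields a test. Take $m$ independent batches of size $b\ge\max\{16\kappa,\ 800N/r^2\}$. We say that $w$ *passes at radius $r$* if $\|\bar g(w)\|\ge r/2$ for at most $3m/100$ of them. We say that $w$ is *misclassified* if it passes although $\|w-w_*\|\ge r$, or fails although $\|w-w_*\|\le r/(8\kappa)$.

**Lemma 4.** *A fixed point is misclassified with probability at most $\exp(-m/1250)$.*

Algorithm 1 applies this test at decreasing radii. All stages use the same samples.

> **Algorithm 1: Search and test**
>
> **Initialize:** $x_0=0$.
>
> **For** $k=1,\dots,\ell$:
> 1. Set $r_k=2^{-k}R$ and form a list of candidates.
> 2. Discard the candidates farther than $3r_k$ from $x_{k-1}$.
> 3. Let $x_k$ be the first remaining candidate that passes at radius $r_k$. If there is none, let $x_k=x_{k-1}$.
>
> **Return** $x_\ell$.

We use two kinds of list.

- *Lattice lists.* The candidates are the points of $\frac{r_k}{4\kappa\sqrt d}\mathbb Z^d$.
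- *SGD lists.* Set aside $m$ search batches, separate from the test batches. At stage $k$, draw a grid of cubes of side $4dr_k$ with an independent uniform shift, and start from the center of the cube containing $x_{k-1}$. For each of the $2^m$ subsets of the search batches, run through that subset in order with the update $w\leftarrow w-\bar g(w)/(32\kappa)$. The endpoints are the candidates.

The estimator cannot tell which batches satisfy (6), so it tries every subset. There is only one binary choice per $O(\kappa)$ samples, and the test needs only $O(\kappa)$ samples per binary choice to find a good outcome. Rounding to the grid limits how much the starting point can depend on the data. This way of reusing randomness comes from derandomization (Saks and Zhou, 1999; Hoza and Klivans, 2018).

**Theorem 3 (Upper bound).** *Let Assumptions 1–3 hold, with $\kappa\ge2$ and $0<\epsilon\le R^2/9$. With suitable parameters, mean squared error $\epsilon$ is achieved by*

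1. *Algorithm 1 with lattice lists, using $O\big(d(\kappa+\nu)\ln\kappa+\kappa\Lambda\big)$ samples;*
2. *Algorithm 1 with SGD lists, followed by SGD, using $O\big(\kappa^2\ln(\kappa d)+\kappa\Lambda+\nu\big)$ samples.*

*Consequently $n(\epsilon)\le C\big(\Gamma\ln(\kappa d)+\kappa\Lambda+\nu\big)$.*

Combining Theorem 1 with Theorem 2 and Lemma 1 removes the logarithm in the following cases.

**Corollary 2.** *Let $\kappa\ge2$ and $0<\epsilon\le R^2/9$.*

1. *If $N=0$ and $d\le\kappa$, then $n(\epsilon)=\Theta(\kappa d+\kappa\Lambda)$.*
2. *If $N=0$ and $\epsilon=R^2/9$, then $n(\epsilon)=\Theta(\kappa\min\{d,\kappa\})$.*
3. *If $d(\kappa+\nu)\ge\kappa^2$ and $\epsilon=R^2/9$, then $n(\epsilon)=\Theta(\kappa^2+\nu)$, and SGD attains this order.*

## 5. Conclusion

Under Assumptions 1–3, allowing nonconvex components adds the term $\Gamma$ to the sample complexity, up to a factor $\ln(\kappa d)$. The cost $\kappa^2$ in the analysis of Nguyen et al. (2018) is a statistical necessity once $d(\kappa+\nu)\ge\kappa^2$. It need not be paid anew at each halving of the error if samples can be reused and computation is free.

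We have not determined whether some logarithmic factor is necessary in general. Nor do we know whether the bounds of Theorem 3 can be attained in polynomial time.

## Appendix A. Review of Useful Theorems

In all appendices $\mu=1$, $L=\kappa$ and $\nu=N/\epsilon$.

**Lemma 5 (Fano's inequality).** *Let $v$ be uniform on a finite set $V$ with $|V|\ge2$, and let the data be $n$ independent draws from $P_v$. Suppose that some distribution $Q$ satisfies $\mathrm{KL}(P_v\|Q)\le h$ for all $v$. Then any guess of $v$ is correct with probability at most $(nh+\ln2)/\ln|V|$.*

We also use $\mathrm{KL}\le\chi^2$ and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$; see Tsybakov (2009, Chapter 2).

**Lemma 6 (Hoeffding–Azuma).** *Let $I_1,\dots,I_m\in\{0,1\}$ satisfy $\mathbb P(I_i=1\mid I_1,\dots,I_{i-1})\ge p$. Then $\mathbb P\big(\sum_iI_i\le(p-t)m\big)\le\exp(-2t^2m)$ for $t>0$.*

**Lemma 7 (Nesterov, 2004, Section 2.1).** *If $F$ is $1$-strongly convex and $\kappa$-smooth, then $\varphi=\langle\nabla F(w),w-w_*\rangle$ satisfies $\varphi\ge\|w-w_*\|^2$ and $\|\nabla F(w)\|^2\le\kappa\varphi$.*

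## Appendix B. Proofs of Lemmas 1 and 2

### B.1 Proof of Lemma 1

Smoothness gives $\mathbb E\|\nabla f(w;\xi)\|^2\le2\kappa^2\|w-w_*\|^2+N$. Together with Lemma 7, this shows that $Y_t=\mathbb E\|w_t-w_*\|^2$ obeys
$$Y_{t+1}\le(1-2\eta_t+2\kappa^2\eta_t^2)Y_t+\eta_t^2N,$$
which implies (2) for $\eta_t\le1/(2\kappa^2)$.

First take $\lceil2\kappa^2\ln(2\rho^2/\epsilon)\rceil$ steps of size $1/(2\kappa^2)$. By (2), the error is then at most $\epsilon/2+N/(2\kappa^2)$.

Now reset $t$ to zero and use $\eta_t=2/s$, where $s=t+4\kappa^2$. The bound $Y_t\le\epsilon/2+4N/s$ holds at $t=0$. It persists by induction, because
$$\Big(1-\frac2s\Big)\frac{4N}s+\frac{4N}{s^2}=\frac{4N(s-1)}{s^2}\le\frac{4N}{s+1}.$$
After $\lceil8\nu\rceil$ such steps the error is at most $\epsilon$. ∎

### B.2 Proof of Lemma 2

Every function below has a locally Lipschitz gradient. It therefore suffices to check Hessian bounds almost everywhere.

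Let $\mathcal B=\{\|w\|\le4\}$ and
$$T_y(w)=\langle y,w\rangle(1-\|w\|^2)^2.$$
By the product rule, there is a universal $M\ge1$ that bounds the operator norms of the derivatives of $T_y$ of orders $0$ to $3$ on $\mathcal B$, for all $\|y\|\le1$ and all $d$. Set
$$\theta=\frac1{36M^2},\qquad\gamma=\frac{\theta^2}{32},\qquad G_v(w)=\tfrac12\|w\|^2-2\theta\,T_v(w).$$

*Step 1: moving the minimizer to $v$.* Write $w=xv+z$ with $z\perp v$, and define
$$g_v(x,z)=\begin{cases}G_v(x,z),&x\le\theta,\\ G_v(\theta,z)+(x-\theta)\,\partial_xG_v(\theta,z)+\frac a2(x-\theta)^2,&x>\theta,\end{cases}$$
where
$$a=-\frac{\partial_xG_v(\theta,0)}{1-\theta}=\frac{\theta(1-12\theta^2+10\theta^4)}{1-\theta}\in[\theta,2\theta].$$
The two polynomial pieces have the same value and gradient on the hyperplane $x=\theta$. On $\mathcal B$, the value, gradient and Hessian of $g_v$ are bounded by a universal constant.

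The choice of $a$ gives $\partial_xg_v(1,0)=0$, and $g_v$ is even in $z$. Hence $\nabla g_v(v)=0$.

*Step 2: strong convexity on $\mathcal B$.* For $x<\theta$, the Hessian of $g_v$ is at least $(1-2\theta M)I\succeq I/2$.

For $x>\theta$ and $w\in\mathcal B$, we have $(\theta,z)\in\mathcal B$ and $x-\theta\le4$. The blocks of the Hessian are
$$\partial_x^2g_v=a,\qquad\nabla_z\partial_xg_v=-2\theta\,\nabla_z\partial_xT_v,\qquad\nabla_z^2g_v=I-2\theta\,\nabla_z^2T_v-2\theta(x-\theta)\nabla_z^2\partial_xT_v,$$
with the derivatives of $T_v$ taken at $(\theta,z)$. In a direction $(\alpha,\zeta)$, the quadratic form is therefore at least
$$\theta\alpha^2-4\theta M|\alpha|\,\|\zeta\|+(1-10\theta M)\|\zeta\|^2\ \ge\ \frac\theta2\alpha^2+(1-18\theta M^2)\|\zeta\|^2.$$
Here we used $4\theta M|\alpha|\|\zeta\|\le\frac\theta2\alpha^2+8\theta M^2\|\zeta\|^2$. Since $18\theta M^2=\frac12$, we conclude that $\nabla^2g_v\succeq\frac\theta2I$ on $\mathcal B$.

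*Step 3: extension to $\mathbb R^d$.* Let $\psi(w)$ be a fixed smooth function of $\|w\|^2$ that equals $1$ for $\|w\|\le3$ and $0$ for $\|w\|\ge4$. Its first two derivatives have dimension-free bounds. So $\|\nabla^2(\psi g_v)\|\le M'$ for a universal $M'\ge1$.

The function $J(w)=(\|w\|-2)_+^2$ is convex and $2$-smooth, and $\nabla^2J\succeq\frac23I$ for $\|w\|\ge3$. Define
$$A=\frac2\theta\Big(\tfrac12\psi\|w\|^2+3M'J\Big),\qquad H_y=-4\psi T_y,\qquad B_u=\frac2\theta\,\psi\,(g_u-G_u).$$
Then
$$F_v=A+H_v+B_v=\frac2\theta\,(\psi g_v+3M'J).$$
For $\|w\|<3$, Step 2 gives $\nabla^2F_v\succeq I$. For $\|w\|>3$, we have $\nabla^2F_v\succeq\frac2\theta(2M'-M')I\succeq I$. Near $v$ we have $F_v=\frac2\theta g_v$, so $\nabla F_v(v)=0$. This proves part 2.

*Step 4: gradients on $V$.* We have $\nabla A(v)=\frac2\theta v$. The factor $(1-\|w\|^2)^2$ vanishes to second order on the unit sphere, so $\nabla H_y(v)=0$. The function $B_u$ vanishes on the half-space $\{\langle u,w\rangle\le\theta\}$. Since $\gamma<\theta$, this half-space contains a neighborhood of every $v\in V\setminus\{u\}$. This proves part 3 for any $C_0\ge2/\theta$.

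*Step 5: smoothness.* The Hessians of $A$, of $H_y$ for $\|y\|\le1$, and of each single $B_u$ have universal bounds. All $B_u$ vanish outside $\mathcal B$. Suppose $w\in\mathcal B$ satisfies $\langle u_i,w\rangle>\theta$ for distinct $u_1,\dots,u_k\in V$. Then
$$k^2\theta^2\le16\Big\|\sum_iu_i\Big\|^2\le16(k+k^2\gamma)=16k+\frac{k^2\theta^2}2,$$
so $k\le32/\theta^2$. At almost every point, at most $32/\theta^2$ terms thus contribute to the Hessian of $\sum_us_uB_u$. Part 1 follows for a large enough universal $C_0$. ∎

## Appendix C. Analysis for the Lower Bound

**Theorem 1.** *For $d\ge1$, $\kappa\ge2$, $N\ge0$ and $0<\epsilon\le R^2/9$, we have $n(\epsilon)\ge c(\Gamma+\kappa\Lambda+\nu)$.*

We bound $n(\epsilon)$ by each term separately. Put $r=3\sqrt\epsilon\le R$.

### C.1 The Term $\Gamma$

Let $K=\kappa/(3C_0)$. In this subsection assume $K\ge2$ and $d\ge6/\gamma^2$.

The map $f\mapsto r^2f(\cdot/r)$ preserves smoothness and strong convexity. It multiplies the minimizer and the gradients there by $r$. It therefore suffices to construct instances with
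$$\|w_*\|=1,\qquad2\mathbb E\|\nabla f(w_*;\xi)\|^2\le\nu/9,\tag{8}$$
on which the worst-case mean squared error exceeds $1/9$.

*The set $V$.* Let $V\subset\{\pm1/\sqrt d\}^d$ be maximal subject to $\langle u,v\rangle\le\gamma$ for distinct points. By Lemma 6, each point has inner product above $\gamma$ with at most a fraction $\exp(-\gamma^2d/2)$ of the cube. Maximality gives
$$\ln|V|\ge\gamma^2d/2\ge4\ln2.$$
Distinct points of $V$ are at distance at least $1$.

*The distributions.* For $v\in V$, define a law $P_v$ of $(y,s)$ with independent coordinates:

- $y_j=\pm Kv_j$ with probabilities $(1\pm1/K)/2$;
- $s_v\sim\pi_1$, and $s_u\sim\pi_0$ for $u\ne v$.

To choose $\pi_0$ and $\pi_1$, put $S=\min\{K,\ \sqrt{\nu/18}/C_0\}$.

- If $S^2\le K$, let $\pi_1$ be the point mass at $1$. Let $\pi_0$ give mass $1-1/K$ to $1$ and mass $1/K$ to $1-K$. Then $\mathrm{KL}(\pi_1\|\pi_0)=-\ln(1-1/K)\le2/K$.
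- If $S^2>K$, let $\pi_0$ be uniform on $\{\pm S\}$. Let $\pi_1$ give mass $(1\pm1/S)/2$ to $\pm S$. Then $\mathrm{KL}(\pi_1\|\pi_0)\le\chi^2(\pi_1\|\pi_0)=1/S^2$.

In both cases the two laws are supported in $[-K,K]$, the mean of $\pi_0$ is $0$, and $\pi_1$ has mean $1$ and variance at most $S^2$.

*Admissibility.* Define $f$ by (4). Since $\|y\|=K$, Lemma 2 shows that $f$ is smooth with constant $C_0(1+2K)\le\kappa$. Its mean is $F_v$, which is $1$-strongly convex with minimizer $v$. By (5),
$$2\mathbb E\|\nabla f(v)\|^2\le2S^2C_0^2\le\nu/9.$$
So (8) holds.

*Information.* The function $f$ is determined by $(y,s)$ through a rule that does not involve $v$. We may therefore give the estimator $(y,s)$ for every sample. Let $Q$ be the product law under which $y$ is uniform on $\{\pm K/\sqrt d\}^d$ and every $s_u$ has law $\pi_0$. Each coordinate of $y$ contributes at most $1/K^2$ to the divergence, and $s_v$ is the only switch whose law differs under $P_v$ and $Q$. Hence
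$$\mathrm{KL}(P_v\|Q)\le h:=\frac d{K^2}+\frac2{\max\{K,S^2\}}.$$

Suppose $nh\le\gamma^2d/8$, and draw $v$ uniformly from $V$. By Lemma 5, the point of $V$ nearest to $\hat w$ equals $v$ with probability at most $1/2$. When it does not, $\|\hat w-v\|\ge1/2$. So for some $v$ the mean squared error is at least $1/8>1/9$. It follows that
$$n(\epsilon)>\frac{\gamma^2d}{8h}\ge\frac{\gamma^2}{32}\min\big\{K^2,\ d\max\{K,S^2\}\big\}.$$
If $S=K$, the minimum equals $K^2$. Otherwise $S^2=\nu/(18C_0^2)$. In either case the right-hand side is $\Omega(\Gamma)$.

### C.2 The Terms $\kappa\Lambda$ and $\nu$

These standard examples have convex components and apply to all $d\ge1$ and $\kappa\ge2$. Let $e_1$ be a unit vector.

First let $w_*=\pm Re_1$. Let $f=\frac\kappa2\|w-w_*\|^2$ with probability $1/\kappa$, and $f=0$ otherwise. All $n$ samples are zero with probability $(1-1/\kappa)^n\ge\exp(-2n/\kappa)$. On that event, the squared error averaged over the two signs is at least $R^2$. Hence $n(\epsilon)\ge\kappa\Lambda/2$.

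Next suppose $N>0$. Let $f=\frac12\|w-\xi e_1\|^2$, where $\xi$ is Gaussian with mean $\pm r$ and variance $N/2$. The two laws have divergence $4r^2/N=36/\nu$. If $n\le\nu/72$, Pinsker's inequality bounds the total variation distance between the laws of the data by $1/2$. The sign is then misidentified with average probability at least $1/4$. So the mean squared error is at least $r^2/4>\epsilon$ for one of the signs, and $n(\epsilon)\ge\nu/72$.

If $K<2$ or $d<6/\gamma^2$, then $\Gamma=O(\kappa+\nu)$. Since $\Lambda\ge\ln9$, these two examples alone prove the theorem in that case. Otherwise we combine them with Appendix C.1. ∎

## Appendix D. Analysis for the Upper Bounds

### D.1 Proof of Theorem 2

Put $p=5^d\exp(-n/(4\kappa))$. Since $\|\hat w-w_*\|\le2R$, we may assume $p\le1/2$.

Fix $r>0$ and consider the shell $r<\|w-w_*\|\le2r$. For $w$ in the shell, the variable $X(w)=\|\nabla f(w;\xi)\|$ satisfies $X(w)\le2\kappa r$ almost surely, and $\mathbb EX(w)\ge\|\nabla F(w)\|>r$. With $\lambda_j=2^{1-j}\kappa r$,
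$$r<\mathbb EX(w)\le\sum_{j\ge1}\lambda_j\,\mathbb P\big(X(w)>\lambda_j\big),\qquad\text{while}\qquad\sum_{j\ge1}\lambda_j\frac j{4\kappa}=r.$$
Hence the shell is covered by its subsets
$$W_j=\Big\{w\text{ in the shell}:\ \mathbb P\big(X(w)>\lambda_j\big)\ge\frac j{4\kappa}\Big\},\qquad j\ge1.$$

Choose a maximal subset of $W_j$ with pairwise distances greater than $\lambda_j/\kappa$. By comparing volumes, it has at most $(1+2^{j+1})^d\le5^{jd}$ points. If all sampled gradients vanish at some $w\in W_j$, then by smoothness one of the chosen points has all $n$ gradient norms at most $\lambda_j$. For each chosen point this has probability at most $\exp(-nj/(4\kappa))$.

The shell therefore contains a common stationary point with probability at most $\sum_{j\ge1}p^j\le2p$. Summing over $r=2^{-k}R$ for $k\ge0$ gives
$$\mathbb E\|\hat w-w_*\|^2\le\sum_{k\ge0}4^{1-k}R^2\cdot2p\le11R^2p.\qquad∎$$

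### D.2 Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Let $D_i=\nabla f(w;\xi_i)-\nabla f(w_*;\xi_i)$, and let $\bar D$ be their average. Then $\|D_i\|\le\kappa\|\delta\|$, $\mathbb ED_i=\nabla F(w)$ and $\bar g(w)=\bar D+\bar g(w_*)$.

Put $Z=\sum_i\langle D_i-\nabla F(w),\delta\rangle$ and $\sigma^2=\mathbb EZ^2$. The summands are independent, centered, and bounded in absolute value by $\beta=2\kappa\|\delta\|^2$. We claim that
$$\mathbb P(Z\ge-2\beta)\ge1/14.\tag{9}$$
If $\sigma^2\le2\beta^2$, this follows from Chebyshev's inequality. Otherwise we use the standard fourth-moment argument. We have $\mathbb EZ^4\le3\sigma^4+\beta^2\sigma^2\le\frac72\sigma^4$, so Hölder's inequality gives $(\mathbb E|Z|)^2\ge\sigma^6/\mathbb EZ^4\ge\frac27\sigma^2$. Since $\mathbb EZ_+=\frac12\mathbb E|Z|$, the Cauchy–Schwarz inequality gives $\mathbb P(Z>0)\ge(\mathbb EZ_+)^2/\sigma^2\ge1/14$. This proves (9).

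Next,
$$\mathbb E\|\bar g(w_*)\|^2\le\frac N{2b}\le\frac{\|\delta\|^2}{1600},\qquad\mathbb E\|\bar D-\nabla F(w)\|^2\le\frac{\kappa^2\|\delta\|^2}b\le\frac{\kappa\|\delta\|^2}{16}.$$
By Markov's inequality, each of the bounds
$$\|\bar g(w_*)\|\le\tfrac14\|\delta\|,\qquad\|\bar D-\nabla F(w)\|\le\tfrac52\sqrt\kappa\,\|\delta\|$$
fails with probability at most $1/100$. So both hold together with $Z\ge-2\beta$ with probability at least $\frac1{14}-\frac2{100}>\frac1{20}$. On this event, Lemma 7 gives
$$\langle\bar g(w),\delta\rangle\ge\varphi-\frac{4\kappa\|\delta\|^2}b-\frac{\|\delta\|^2}4\ge\frac\varphi2,\qquad\|\bar g(w)\|\le\Big(1+\frac52+\frac14\Big)\sqrt{\kappa\varphi}.$$
This proves (6).

The first part of (7) follows from $\varphi\ge\|\delta\|^2$. For the second, put $\eta=1/(32\kappa)$ and note that
$$\|\delta-\eta\bar g(w)\|^2\le\|\delta\|^2-\eta\varphi+16\kappa\eta^2\varphi=\|\delta\|^2-\frac\varphi{64\kappa}.\qquad∎$$

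*Proof of Lemma 4.* If $\|w-w_*\|\ge r$, Lemma 3 shows that each batch has $\|\bar g(w)\|\ge r/2$ with probability at least $5/100$.

If $\|w-w_*\|\le r/(8\kappa)$, then $\|\bar g(w)\|\le r/8+\|\bar g(w_*)\|$. In this case $\|\bar g(w)\|\ge r/2$ forces $\|\bar g(w_*)\|>r/4$, which has probability at most $8N/(br^2)\le1/100$.

Both probabilities are at least $1/50$ away from the threshold $3/100$. Lemma 6 with $t=1/50$ completes the proof. ∎

### D.3 Analysis for Algorithm 1

We now prove Theorem 3. Let
$$p_k=\mathbb P\big(\|x_{k-1}-w_*\|\le2r_k\ \text{ and }\ \|x_k-w_*\|>r_k\big).$$
Suppose $k$ is the first stage with $\|x_k-w_*\|>r_k$. Then $\|x_{k-1}-w_*\|\le2r_k$, and the moves from stage $k$ onward have total length at most $\sum_{i\ge k}3r_i=6r_k$. The final error is thus at most $8r_k$. If there is no such stage, it is at most $r_\ell$. Therefore
$$\mathbb E\|x_\ell-w_*\|^2\le r_\ell^2+64\sum_{k=1}^\ell r_k^2\,p_k.\tag{10}$$
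This bound needs no independence between stages.

**Lattice lists.** Let $\ell$ be the least integer with $r_\ell^2\le\epsilon/2$. Then $r_\ell^2>\epsilon/8$ and $\ell=O(\Lambda)$. At stage $k$, write $j=\ell-k$ and split the $n$ samples into $m_k=\lfloor n/b_k\rfloor$ test batches of size
$$b_k=\lceil16\kappa+800N/r_k^2\rceil\le17\kappa+6400\,\nu\,4^{-j}.$$

Suppose $\|x_{k-1}-w_*\|\le2r_k$. The lattice has a point within $r_k/(8\kappa)$ of $w_*$, and this point is not discarded. Every remaining candidate lies within $5r_k$ of $w_*$. Hence $\|x_k-w_*\|\le r_k$ unless some lattice point within $5r_k$ of $w_*$ is misclassified.

This set of lattice points does not depend on the data. Their lattice cubes lie in a ball of radius $6r_k$, and the unit ball has volume at most $(2\pi e/d)^{d/2}$. So there are at most $(24\sqrt{2\pi e}\,\kappa)^d\le(100\kappa)^d$ of them. By Lemma 4,
$$p_k\le(100\kappa)^d\exp(-m_k/1250).$$

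If $m_k\ge1250\,(d\ln(100\kappa)+3j+5)$ for every $k$, then $p_k\le8^{-j}/128$, and (10) is at most
$$\frac\epsilon2+\frac\epsilon4\sum_{j\ge0}2^{-j}=\epsilon.$$
The condition on $m_k$ holds once $n\ge C(\kappa+\nu4^{-j})(d\ln\kappa+j)$ for all $0\le j<\ell$. Since $j=O(\Lambda)$ and $j4^{-j}\le1$, a sample size $O(d(\kappa+\nu)\ln\kappa+\kappa\Lambda)$ suffices. This proves part 1.

**SGD lists.** Put $\rho^2=\max\{\epsilon,\ 12800\,\kappa N\}$, and let $\ell\ge0$ be the least integer with $r_\ell^2\le\rho^2$. Use batches of size $b=\lceil16\kappa\rceil$. Take $m$ search batches and $1250m$ test batches, where
$$q=\lceil64\kappa\ln(1024\kappa^2d^3)\rceil,\qquad m=40q+\lceil800\ln(128R^2/\epsilon)\rceil.$$
This uses $O(\kappa^2\ln(\kappa d)+\kappa\Lambda)$ samples.

Fix a stage $1\le k\le\ell$. Then $r_k^2>\rho^2/4\ge3200\kappa N$. So $b$ is large enough for the test at radius $r_k$, and for Lemma 3 at every point farther than $r_k/(8\kappa)$ from $w_*$.

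*There are few possible starting points.* Let $\mathcal Z$ be the set of centers of those cubes of the stage-$k$ grid that meet the ball of radius $2r_k$ around $w_*$. This set depends on the shift but not on the samples. In each coordinate, an interval of length $4r_k$ meets $1+1/d$ cells on average. The coordinates of the shift are independent, so
$$\mathbb E|\mathcal Z|\le(1+1/d)^d\le3.$$
Every $z\in\mathcal Z$ satisfies $\|z-w_*\|\le2r_k+2d^{3/2}r_k\le4d^{3/2}r_k$.

*Each starting point yields a good candidate.* Condition on the shift and fix $z\in\mathcal Z$. Let $\mathcal T(z)$ be the set of at most $2^m$ endpoints generated from $z$. Consider the following path from $z$, which is used only in the analysis. Once the path is within $r_k/(8\kappa)$ of $w_*$, it has *arrived* and skips all further batches. Until then, it uses a batch exactly when that batch satisfies (6) at the current point. Its endpoint belongs to $\mathcal T(z)$.

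Let $I_i=1$ if the path has arrived before batch $i$ or uses batch $i$, and let $I_i=0$ otherwise. The current point depends only on earlier search batches. So Lemma 3 gives $\mathbb P(I_i=1\mid I_1,\dots,I_{i-1})\ge1/20$. By Lemma 6, we have $\sum_iI_i\ge m/40\ge q$ except with probability $\exp(-m/800)$. In that case the path arrives, because by (7) any $q$ used batches reduce the squared distance to at most
$$16d^3r_k^2\exp\Big(-\frac q{64\kappa}\Big)\le\frac{r_k^2}{64\kappa^2}.$$

*The test selects a good candidate.* Condition on the shift and on the search batches. The set $\bigcup_{z\in\mathcal Z}\mathcal T(z)$ is then fixed, and the test batches are independent of it. By Lemma 4, it contains a misclassified point with probability at most $|\mathcal Z|\,2^m\exp(-m)$.

Suppose that every $\mathcal T(z)$ with $z\in\mathcal Z$ contains a point within $r_k/(8\kappa)$ of $w_*$, and that no point of these sets is misclassified. If $\|x_{k-1}-w_*\|\le2r_k$, the actual starting point lies in $\mathcal Z$, however $x_{k-1}$ depends on the data. Its good candidate is not discarded and passes the test. Every candidate that passes is within $r_k$ of $w_*$, so $\|x_k-w_*\|\le r_k$. Averaging over the shift gives
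$$p_k\le3\big(\exp(-m/800)+2^m\exp(-m)\big)\le6\exp(-m/800).$$

By (10) and $\sum_{k\ge1}r_k^2=R^2/3$,
$$\mathbb E\|x_\ell-w_*\|^2\le\rho^2+128R^2\exp(-m/800)\le\rho^2+\epsilon\le2\rho^2.$$

*The final SGD phase.* Apply Lemma 1 from $x_\ell$ with fresh samples. Since $\rho^2/\epsilon\le12800\kappa(1+\nu)$, this takes
$$O\big(\kappa^2\ln\kappa+\kappa^2\ln(1+\nu)+\nu\big)$$
further samples. The inequality $1+\nu\le\kappa^2(1+\nu/\kappa^2)$ gives $\kappa^2\ln(1+\nu)\le2\kappa^2\ln\kappa+\nu$. The total is therefore $O(\kappa^2\ln(\kappa d)+\kappa\Lambda+\nu)$, which proves part 2.

Using part 1 when $d(\kappa+\nu)\le\kappa^2$, and part 2 otherwise, gives the stated bound on $n(\epsilon)$. ∎
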